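# Lower bounds for dual averaging with predetermined dynamic regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract**
The dynamic regularized dual averaging scheme of Liu, Han and Xia sums subgradients with unit weights and allows a different, possibly indefinite, regularizer at every step. We study how much this freedom can gain when an $L$-Lipschitz convex function plus a convex quadratic form is minimized over a centered ball of radius $R$. The regularizers may be nonconvex, random and tuned to the horizon $N$, provided that they are chosen independently of the Lipschitz function. For the uniform average of the iterates, we determine the best worst-case error up to an absolute constant in every dimension. Its order is $LR/\sqrt N$ if the quadratic is singular, and $\frac{L^2}{\lambda N}\log(1+\min\{1,\lambda R/L\}\sqrt N)$ if its least eigenvalue $\lambda$ is positive. Thus no such regularizers remove the logarithm, even in dimension one with exact subgradients. In the singular case, predetermined averaging weights bounded by $A/N$ leave an error of order at least $LR/\sqrt{N\min\{A,\sqrt N\}}$. A new algorithm attains this bound in dimension one, where the best rate over all predetermined regularizers and weights is therefore $N^{-3/4}$. We also show that the error region of the indefinite proximal subgradient-based algorithm is sharp.

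**Keywords** Nonsmooth optimization · Dual averaging · Indefinite proximal term · Lower complexity bounds

## 1 Introduction

We are concerned with the composite problem

$$\min_{x\in Q}\{F(x):=f(x)+h(x)\},\qquad h(x)=\tfrac12x^T\Sigma x, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz, and $\Sigma\succeq0$ has least eigenvalue $\lambda$. The closed convex set $Q$ contains the ball $B_R$ of radius $R$ about the origin. The function $h$ is known, while $f$ is accessed through exact subgradients.

Nesterov's dual averaging [11] and Xiao's regularized dual averaging [13] compute each iterate from the sum of the past subgradients and a fixed strongly convex function. The uniform average of $N$ iterates has error $O(1/\sqrt N)$, and $O(\log N/N)$ when $h$ is strongly convex. Liu, Han and Xia [8] proposed the dynamic regularized dual averaging (DRDA) scheme

$$x_k\in\operatorname*{argmin}_{x\in Q}\{\langle s_k,x\rangle+kh(x)+\psi_k(x)\},\qquad s_k=\sum_{i<k}g_i,\quad g_i\in\partial f(x_i), \tag{1.2}$$

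in which $\psi_k$ varies with $k$ and need not be convex. An indefinite quadratic $\psi_k$ gives their indefinite proximal subgradient-based (IPSB) algorithm, which they show to approach a region around the optimal value at the rate $O(1/\sqrt N)$. Scheme (1.2) also contains linearized follow-the-regularized-leader with predetermined regularizers [9] and follow-the-perturbed-leader [6]. We ask how far the rate can be improved by the best choice of $\{\psi_k\}$.

Known lower bounds do not answer this question. The black-box bounds of order $1/\sqrt N$ and $1/N$ [10] need a dimension that grows with $N$, and the second has no logarithm. In dimension one, bisection converges linearly. The regret bounds in [1, 5] use changing or random losses, and they do not bound the value at the averaged point from below.

The closest result is due to Rakhlin, Shamir and Sridharan [12]. They use a kink with unequal slopes to prove an $\Omega(\log N/N)$ bound for the uniform average of the stochastic subgradient method with stepsizes $c/k$, and we borrow this kind of test function. With exact subgradients, Harvey et al. [4] treat the last iterate and short suffixes for standard stepsizes in dimension $N$. Recent work on the subgradient method treats the last iterate for all anytime stepsizes [7], the last iterate for all constant stepsizes in fixed dimension [2], and optimal averaging weights for standard stepsizes [14]. In these works the update is specified by scalar stepsizes. In (1.2), each step may use a different nonlinear map, which could be designed so that the errors cancel in the average.

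In this paper, we prove lower bounds that hold for all predetermined regularizers. The hard functions are maxima of at most two affine functions of one variable.

- For uniform averaging on $Q=B_R$, no regularizers improve on a standard positive definite term by more than an absolute factor, whatever $n$, $\Sigma$ and $N$ are. For general $Q$, the same holds at one of the horizons $N$ and $2N$ (Theorem 3.1).
- If $Q=B_R$, $\lambda=0$ and the averaging weights are predetermined and at most $A/N$, the error is $\Omega\big(LR/\sqrt{N\min\{A,\sqrt N\}}\big)$ (Theorem 3.2).
- This last bound is attained for every $A$ when $n=1$ (Theorem 3.3). In that setting dynamic regularizers with sparse averaging do beat $N^{-1/2}$, and the best exponent is $3/4$.

The main tool is an exact comparison between the trajectories on two mirror-image kinks. One trajectory always stays above the other, so their difference cannot cancel in an average.

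After fixing notation, we recall two existing algorithms and describe the new one in Sect. 2. Section 3 contains the bounds. Section 4 examines the error region of IPSB, and Sect. 5 concludes.

### 1.1 Notations and preliminaries

The norm is Euclidean and logarithms are natural. We write $f'_-$ and $f'_+$ for one-sided derivatives. No attempt is made to optimize absolute constants.

**Definition 1.1** A *scheme* is a sequence of proper functions $\psi_k:Q\to\mathbb R\cup\{+\infty\}$, $k\ge0$, such that the minimum in (1.2) is attained for every value of $s_k$, together with a rule that selects a minimizer as a function of $(k,s_k)$. It may depend on $Q,\Sigma,L,R$ and the horizon, but not on $f$. It may also be drawn at random, measurably and independently of $f$.

Unlike [8], we do not require the subproblems to be convex. As in [8], errors are measured against $F_R^*=\min_{B_R}F$. For weights $w_0,\dots,w_{N-1}\ge0$ that sum to one and do not depend on $f$, let

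$$\mathcal E_N(w)=\sup_f\ \mathbb E\Big[F\Big(\sum_{k<N}w_kx_k\Big)-F_R^*\Big].$$

The supremum is over all convex $L$-Lipschitz $f$ and all subgradient selections. For uniform weights we write $\mathcal E_N$, and we denote the average by $\hat x_N$. Finally, set

$$\bar R=\min\Big\{R,\frac L\lambda\Big\},\qquad \kappa=\frac{\lambda\bar R}{L}\in[0,1],\qquad \rho_N=L\bar R\,\frac{\log(1+\kappa\sqrt N)}{\kappa N},$$

where $\bar R=R$ and $\rho_N=LR/\sqrt N$ if $\lambda=0$.

## 2 A new dual averaging algorithm

We first recall two members of the family (1.2) and then construct a third.

### 2.1 PSB and IPSB

Let $x_0$ minimize $h$; for (1.1) we take $x_0=0$. Given a positive nondecreasing sequence $\{\beta_k\}$, the proximal subgradient-based (PSB) method and IPSB use

$$\psi_k^{\rm PSB}(x)=\frac{\beta_k}2\|x-x_0\|^2,\qquad \psi_k^{\rm IPSB}(x)=\psi_k^{\rm PSB}(x)-\frac k2(x-x_0)^T\Sigma(x-x_0). \tag{2.1}$$

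The next bound follows from the standard analysis in [11, 13]. We include the proof to obtain the joint dependence on $\kappa$ and $N$.

**Lemma 2.1** *PSB with $\beta_k=(L/\bar R)\min\{\sqrt{k+1},1/\kappa\}$ satisfies $\mathcal E_N\le4\rho_N$ for all $N\ge1$.*

*Proof* Let $x^*$ minimize $F$ over $B_R$. Its optimality condition, tested at $0$, gives $\lambda\|x^*\|^2\le L\|x^*\|$, so $\|x^*\|\le\bar R$. Let $v_k$ be the optimal value in (1.2). The $k$-th objective is $(\beta_k+\lambda k)$-strongly convex and $\beta_{k+1}\ge\beta_k$. Hence

$$\begin{aligned}v_{k+1}&\ge v_k+\frac{\beta_k+\lambda k}2\|x_{k+1}-x_k\|^2+\langle g_k,x_{k+1}\rangle+h(x_{k+1})\\&\ge v_k+\langle g_k,x_k\rangle+h(x_{k+1})-\frac{L^2}{2(\beta_k+\lambda k)}.\end{aligned}$$

Sum over $k<N$, bound $v_N$ by the value at $x^*$, and use $v_0=h(x_0)=0\le h(x_N)$. By convexity,

$$N\big(F(\hat x_N)-F_R^*\big)\le\frac{\beta_N\bar R^2}2+\sum_{k<N}\frac{L^2}{2(\beta_k+\lambda k)}.$$

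The first term is at most $2N\rho_N$, since $\min\{y,1\}\le\log(1+y)/\log2$ for $y\ge0$. Also $\beta_k+\lambda k\ge\frac L{2\bar R}(\sqrt{k+1}+\kappa(k+1))$. The sum is therefore at most $L\bar R\int_0^N(\sqrt t+\kappa t)^{-1}dt=2N\rho_N$. □

### 2.2 Algorithm STDA

Let $n=1$ and $h=0$, and rescale so that $Q=[0,1]$ and $L=1$. Suppose that $T$ is a nondecreasing Lipschitz map of $\mathbb R$ onto $[0,1]$. The conjugate $\psi$ of $u\mapsto\int_0^uT$ is finite and strongly convex on $[0,1]$, and $T(u)$ is the unique minimizer of $\psi(x)-ux$. Any sequence of such maps therefore defines a scheme $x_k=T_k(-s_k)$ with strongly convex subproblems, as required in [8].

Given $16\le A\le\sqrt N$, set

$$m=\big\lceil\sqrt{N/A}\big\rceil,\qquad J=\lceil N/A\rceil,\qquad \tau=\Big\lfloor\frac N{2J}\Big\rfloor-1,\qquad N_0=N-J(\tau+1).$$

Then $m\ge4$, $\tau\ge A/8$ and $N_0\ge N/2$. For $0\le i<m$ and $0\le j<J$, let $t_{ij}=(iJ+j)/(mJ)$. Define

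$$P_j(u)=\begin{cases}0,&u\le-1,\\ t_{ij},&5i+1\le u\le5i+4,\ \ 0\le i<m,\\ 1,&u\ge5m+1,\end{cases}\qquad V(u)=\begin{cases}0,&u\le0,\\ i/m,&|u-5i|\le2,\ \ 0\le i\le m,\\ 1,&u\ge5m,\end{cases}$$

and interpolate linearly on the remaining intervals.

**Algorithm 1: Staircase dual averaging (STDA)**

**Initialization:** Set $u=0$. A *step with $T$* computes $x=T(u)$ and $g\in\partial f(x)$, and replaces $u$ by $u-g$.

1. Take $N_0$ steps with $P_0$.
2. For $j=0,\dots,J-1$, take $\tau$ steps with $P_j$ and then one step with $V$. Call the last of these iterates $y_j$.

**Output:** $\bar y=\frac1J\sum_{j<J}y_j$.

The algorithm takes $N$ steps, and its averaging weights are at most $1/J\le A/N$.

**Remark 2.1** The steps with $P_j$ drive $u$ to the ramp between the two levels that enclose a minimizer. The map $V$ is flat there, so it reads the index of the ramp and ignores the oscillation of $u$. Averaging over shifted staircases then refines the resolution from $1/m$ to $1/(mJ)$. This last idea is familiar from dithered quantization [3].

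## 3 Convergence analysis

We begin by reducing the lower bounds to one dimension. Let $e$ be a unit eigenvector of $\Sigma$ for $\lambda$, and take $f(x)=\varphi(\langle e,x\rangle)$. Then $s_k=-u_ke$ for a scalar $u_k$, and $\langle e,x_k\rangle=T_k(u_k)$ for a map $T_k$ determined by the scheme. Adding the two minimality inequalities in (1.2) for $u$ and $u'$ gives

$$(u-u')\big(T_k(u)-T_k(u')\big)\ge0.$$

Thus $T_k$ is nondecreasing, whether or not the subproblem is convex. Moreover, $h(x)\ge\frac\lambda2\langle e,x\rangle^2$, with equality on $\mathbb Re$. The error is therefore at least that of the scalar iteration

$$u_0=0,\qquad x_k=T_k(u_k),\qquad u_{k+1}=u_k-\varphi'_+(x_k) \tag{3.1}$$

for $\varphi(x)+\frac\lambda2x^2$. Measuring lengths in units of $\ell$ and slopes in units of $\sigma$ replaces $\lambda$ by $\lambda\ell/\sigma$ and divides errors by $\sigma\ell$.

Each lower-bound proof estimates, for a deterministic scheme, an average of nonnegative errors over instances that do not depend on the scheme. By Fubini's theorem, the bounds also hold for random schemes.

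For $a,b>0$, the *$(a,b)$-kink at $\theta$* is $\varphi(x)=\max\{a(\theta-x),b(x-\theta)\}$. On it, $u_k$ increases by $a$ if $x_k<\theta$ and decreases by $b$ otherwise. In the lemmas and lower-bound proofs, $\mathbb P$ and $\mathbb E$ refer to $\theta$ uniform on $[0,1]$.

We use two elementary facts. First, if $\chi$ is nondecreasing, then

$$\int\big(\chi(\theta+\delta)-\chi(\theta)\big)\,d\theta\le\delta\,(\sup\chi-\inf\chi) \tag{3.2}$$

over any interval on which the integrand is defined. Second, if $W\subset\mathbb R$ has at most $m$ points and $E\subseteq[0,1]$ is measurable, then

$$\int_E\operatorname{dist}(\theta,W)\,d\theta\ge\int_0^\infty(\mathbb P(E)-2mt)_+\,dt=\frac{\mathbb P(E)^2}{4m}. \tag{3.3}$$

For fixed $(a,b)$, the output after $N$ steps takes at most $2^N$ values. By (3.3), its mean distance from $\theta$ is at least $2^{-N-2}$. This will dispose of bounded $N$.

For an odd integer $K\ge3$ and $\eta>0$, the *$(K,\eta)$-pair* consists of the trajectory $(u_k^+,x_k^+)$ on the $(K\eta,\eta)$-kink and the trajectory $(u_k^-,x_k^-)$ on the $(\eta,K\eta)$-kink, both at $\theta$. The pair *straddles* at time $k$ if $x_k^-<\theta\le x_k^+$. Let $S_k$ be the number of straddling times before $k$. The first lemma shows that the pair is ordered, and the second that straddling separates its iterates.

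**Lemma 3.1** *For every $(K,\eta)$-pair and every $k$,*

$$u_k^+-u_k^-=\eta\big[(K-1)k-(K+1)S_k\big]\ge0,\qquad x_k^+\ge x_k^-. \tag{3.4}$$

*On any $(a,b)$-kink, $u_k(\theta)$ belongs to $ak+(a+b)\mathbb Z$ and is nondecreasing in $\theta$.*

*Proof* Assume (3.4) at time $k$. If both iterates are less than $\theta$, or both are at least $\theta$, then $u^+-u^-$ increases by $(K-1)\eta$. Otherwise the pair straddles and the difference decreases by $2\eta$. In that case $x_k^+>x_k^-$, so the difference was positive. It is a multiple of $2\eta$ because $K$ is odd, so it stays nonnegative. Monotonicity of $T_{k+1}$ completes the induction.

The lattice property is immediate. For $\theta'>\theta$, the difference $u_k(\theta')-u_k(\theta)$ is a multiple of $a+b$ and changes by at most $a+b$ per step. When it is zero, the two iterates coincide and it cannot decrease. Hence it stays nonnegative. □

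**Lemma 3.2** *Suppose that, for all $\theta\in E$, a pair straddles at time $k$ and $[u_k^-,u_k^+]$ meets a fixed set $W$ of at most $m$ points. Then $\mathbb E(x_k^+-x_k^-)\ge\mathbb P(E)^2/(4m)$.*

*Proof* On $E$, the interval $[x_k^-,x_k^+]$ contains both $\theta$ and a point of $T_k(W)$. Outside $E$, the difference is nonnegative. Apply (3.3). □

Next we show that, for large $K$, the pair straddles at most of the times when $\theta$ can be reached from a small value of $u$.

**Lemma 3.3** *Let $(U_k^\pm,X_k^\pm)$ be the $(K,1)$-pair and let $0<\zeta\le3$. Let $Z_k$ be the event $T_k(-\zeta k)<\theta\le T_k(\zeta k)$. Let $q_k$ be the probability that $Z_k$ holds and the pair straddles at time $k$. Then, for all $M$ and $k$,*

$$\sum_{i<M}\big(\mathbb P(Z_i)-q_i\big)\le\frac{8M}{K+1}+2, \tag{3.5}$$

$$\mathbb E(X_k^+-X_k^-)\ge\frac{q_k^2}{4\big(2\zeta k/(K+1)+3\big)}. \tag{3.6}$$

*Proof* Fix $\theta$, and let $n_k$ count the times $i<k$ with $X_i^+<\theta$. Then $U_k^+=(K+1)n_k-k$. If $Z_k$ holds and $X_k^+<\theta$, monotonicity gives $U_k^+<3k$, so $n_k<4k/(K+1)$. Applying this to the last such $k<M$ shows that there are at most $4M/(K+1)+1$ such times. The symmetric argument bounds the number of times at which $Z_k$ holds and $X_k^-\ge\theta$. This proves (3.5).

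If $Z_k$ holds and the pair straddles, then $U_k^-<\zeta k$ and $U_k^+>-\zeta k$. The point of $[U_k^-,U_k^+]$ nearest to zero is thus $0$, or $U_k^-\in(0,\zeta k)$, or $U_k^+\in(-\zeta k,0)$. Each of $U_k^\pm$ lies in a fixed residue class modulo $K+1$. There are at most $2\zeta k/(K+1)+3$ possible points, and Lemma 3.2 gives (3.6). □

A scheme tuned to one horizon need not be accurate at earlier times. The next lemma shows that it must nevertheless straddle often at those times. This is the source of the logarithm.

**Lemma 3.4** *Consider the $(3,\eta)$-pair, a number $0<\delta\le1$ and integers $1\le M\le M_1\le H$. Call a time $k$ separating if $x_k^-(\theta+\delta)>x_k^+(\theta)$. Let $E$ be the event that some $k\in[M_1,H)$ is separating, and let $B=\sum_{k<H}\mathbb E(x_k^+-x_k^-)$. Then*

$$\frac{\mathbb ES_M}M\ge\frac14\Big[\mathbb P(E)-64\delta\Big(2+\log\frac H{M_1}\Big)\Big]-\sqrt{\frac{20B}M}. \tag{3.7}$$

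*Moreover, the probability that some $k<M_1$ is separating is at most $\delta M_1^2/2$.*

*Proof* Put $\Delta_k=u_k^-(\theta+\delta)-u_k^-(\theta)$. By Lemma 3.1, $\Delta_k$ is a nonnegative multiple of $4\eta$, and it changes by at most $4\eta$ per step. Since $u_k^-\in[-3\eta k,\eta k]$, (3.2) gives $\mathbb E\Delta_k\le4\eta k\delta$. At a separating time, $u_k^-(\theta+\delta)>u_k^+(\theta)$, and hence

$$\Delta_k>u_k^+-u_k^-=\eta(2k-4S_k)\ge0. \tag{3.8}$$

The last assertion follows, because $\mathbb P(\Delta_k>0)\le k\delta$.

Suppose that $\Delta_k>\eta k$ for some $k\in[M_1,H)$. Then $\Delta_j>\eta k/2$ for all integers $j\in[7k/8,k]$, and there are more than $k/8$ of them. Therefore

$$\sum_{7M_1/8\le j<H}\frac{\Delta_j}{\eta j^2}\ge\frac1{16}.$$

This sum has expectation at most $4\delta(2+\log(H/M_1))$. Let $E'$ be the event that $S_k>k/4$ for some $k\in[M_1,H)$. By Markov's inequality and (3.8), $\mathbb P(E')$ is at least the bracket in (3.7).

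Let $I_k$ be the indicator that the pair straddles at time $k$ and $S_k\le k/4$. The ratio $S_k/k$ increases only at straddling times, and then by at most $1/(k+1)$. Following it from time $M$ until it first exceeds $1/4$, we obtain

$$\frac14\mathbf 1_{E'}\le\frac{S_M}M+\sum_{k=M}^{H-1}\frac{I_k}{k+1}. \tag{3.9}$$

If $I_k=1$, then $[u_k^-,u_k^+]\subseteq[-3\eta k,3\eta k]$ has length at least $\eta k$, so it meets $\{0,\pm\eta k,\pm2\eta k\}$. Lemma 3.2 gives $\sum_{k<H}(\mathbb EI_k)^2\le20B$. Now take expectations in (3.9) and apply the Cauchy–Schwarz inequality, using $\sum_{k\ge M}(k+1)^{-2}\le1/M$. □

We can now match Lemma 2.1.

**Theorem 3.1** *There is an absolute constant $c_0>0$ such that, for all $n,\Sigma,L,R$, every $Q$ as in (1.1), every scheme and every $N\ge1$,*

$$\max\{\mathcal E_N,\mathcal E_{2N}\}\ge c_0\rho_N.$$

*If $Q=B_R$, or if $\kappa>0$ and $N\ge\kappa^{-8}$, then $\mathcal E_N\ge c_0\rho_N$. In these cases the infimum of $\mathcal E_N$ over all schemes lies between $c_0\rho_N$ and $4\rho_N$.*

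*Proof* We treat three cases together, each with a set $\mathcal H$ of horizons:

- (a) $\mathcal H=\{N,2N\}$;
- (b) $\mathcal H=\{N\}$, $Q=B_R$ and $R=\bar R$;
- (c) $\mathcal H=\{N\}$ and $N\ge\kappa^{-8}$.

These suffice, since $R>\bar R$ implies $\kappa=1$. Let $H=\max\mathcal H$.

*Step 1: normalization.* Take $K=511$, the length unit $\bar R/(4K)$ and the slope unit $L/K$. The curvature becomes $\kappa/4$. Put

$$\eta=\max\{\kappa,N^{-1/2}\},\qquad\nu=\eta^2N\in[1,N],\qquad\Lambda=1+\log\nu.$$

Considering $\kappa\le N^{-1/2}$ and $\kappa>N^{-1/2}$ separately gives $\rho_N\le L\bar R\Lambda/(\eta N)$.

For $a,b\ge\eta$ and $\theta\in[0,2]$, the quadratic term has slope at most $\eta/2$ at $\theta$. The error at $x$ on the $(a,b)$-kink is therefore at least $\frac12\min\{a,b\}|x-\theta|$. Define

$$\varepsilon=\sum_{M\in\mathcal H}\sum_{(a,b)}\min\{a,b\}\int_0^2|\hat x_M(\theta)-\theta|\,d\theta,$$

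where $(a,b)$ runs over $(K,1),(1,K),(3\eta,\eta),(\eta,3\eta)$. It suffices to prove $\varepsilon\ge c\Lambda/(\eta N)$ for an absolute $c>0$. Since $\Lambda/(\eta N)\le1$, the observation after (3.3) allows us to assume that $N$ exceeds any fixed absolute constant.

Suppose that $\varepsilon<c\Lambda/(\eta N)$, with $c\le1$ to be chosen. Put $\xi=\varepsilon/\eta$, so that $\xi\le c\Lambda/\nu\le c$. We use lower-case letters for the $(3,\eta)$-pair and capitals for the $(K,1)$-pair. For $0<\delta\le1$, let $Y_k=x_k^-(\theta+\delta)-x_k^+(\theta)$. The definition of $\varepsilon$ gives

$$B\le2N\xi,\qquad\sum_{k<H}\mathbb E(X_k^+-X_k^-)\le2N\varepsilon,\qquad\mathbb E\Big|\sum_{k<M}Y_k-\delta M\Big|\le M\xi\quad(M\in\mathcal H). \tag{3.10}$$

*Step 2: a late separating time.* We choose $\delta$ and $M_1$ in Lemma 3.4 so that

$$\mathbb P(E)\ge\frac34,\qquad64\delta\Big(2+\log\frac H{M_1}\Big)\le\frac14. \tag{3.11}$$

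In cases (a) and (b), fix an absolute $\delta\in(0,1)$ with $64\delta(2+\log(32K/\delta))\le1/4$.

In case (a), take $M_1=N$. Outside $E$ we have $\sum_{N\le k<2N}Y_k\le0$. By (3.10), this has probability at most $3\xi/\delta$.

In case (b), take $M_1=\lfloor\delta N/(16K)\rfloor$, which is at least $\delta N/(32K)$ for large $N$. Here $|T_k|\le4K$, so outside $E$ we have $\sum_{k<N}Y_k\le8KM_1\le\delta N/2$. This has probability at most $2\xi/\delta$. In both cases (3.11) holds for small $c$.

In case (c), $\nu\ge N^{3/4}$, so $\xi\le(1+\log N)N^{-3/4}$. Take $\delta=N^{-2/3}$ and $M_1=\lfloor N^{3/10}\rfloor$. By (3.10) and the last assertion of Lemma 3.4,

$$1-\mathbb P(E)\le\xi/\delta+\delta M_1^2/2\le(1+\log N)N^{-1/12}+N^{-1/15}.$$

Hence (3.11) holds for large $N$.

*Step 3: frequent straddling at earlier times.* Let $M_0=\lceil\max\{128,\,1/\eta,\,10240\,\xi N\}\rceil$. For small $c$ and large $N$, we claim that

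$$\log(M_1/M_0)\ge\Lambda/25. \tag{3.12}$$

In cases (a) and (b), the inequalities $1/\eta\le\sqrt N$, $\nu\le N$ and $\Lambda\le2\sqrt\nu$ give

$$M_0\le(130N^{-1/4}+20480c)\,N\nu^{-1/4}.$$

Since $M_1\ge\delta N/(32K)$, we can ensure that $\log(M_1/M_0)\ge\Lambda/4$. In case (c), $1/\eta\le N^{1/8}$ and $M_0=O(N^{1/4}\log N)$. Thus $\log(M_1/M_0)\ge\frac1{20}\log N-O(\log\log N)$, which proves (3.12).

By (3.7), (3.10) and (3.11), $\mathbb ES_M\ge M/16$ for $M_0\le M\le M_1$. Whenever the $(3,\eta)$-pair straddles at time $k$, the event $Z_k$ of Lemma 3.3 holds with $\zeta=3\eta$. Hence (3.5) yields

$$\sum_{k<M}q_k\ge\frac M{16}-\frac M{64}-2\ge\frac M{32},\qquad M_0\le M\le M_1. \tag{3.13}$$

*Step 4: summation.* Put $\omega_k=1/\max\{k+1,M_0\}$ for $k<M_1$. This sequence is a nonnegative combination of the indicators of $\{k<M\}$ with $M_0\le M\le M_1$. So (3.13) gives $\sum\omega_kq_k\ge\frac1{32}\sum\omega_k$. By the Cauchy–Schwarz inequality,

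$$\sum_{k<M_1}\omega_kq_k^2\ge2^{-10}\sum_{k<M_1}\omega_k\ge2^{-10}\log\frac{M_1}{M_0}.$$

Since $\eta M_0\ge1$, we have $2\zeta k/(K+1)+3\le4\eta/\omega_k$. Combining (3.4), (3.6), (3.10) and (3.12), we obtain

$$2N\varepsilon\ge\frac1{16\eta}\sum_{k<M_1}\omega_kq_k^2\ge\frac{\Lambda}{25\cdot2^{14}\,\eta}.$$

For small $c$, this contradicts the assumption on $\varepsilon$. □

**Remark 3.1** By convexity, the same lower bounds hold for $\frac1N\sum_{k<N}F(x_k)-F_R^*$ and for the normalized gap function used in [8, 11]. They do not rely on an unfavorable choice of subgradient at a kink, since an iterate hits $\theta$ before the horizon for only finitely many $\theta$.

We next allow the averaging weights to be chosen together with the regularizers.

**Theorem 3.2** *There is an absolute constant $c_1>0$ with the following property. Let $Q=B_R$, $\lambda=0$, $1\le A\le N$ and $\bar A=\min\{A,\sqrt N\}$. In every dimension, every scheme with predetermined weights $w_k\le A/N$ satisfies*

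$$\mathcal E_N(w)\ge c_1\frac{LR}{\sqrt{\bar AN}}.$$

*Proof* Choose an odd $K$ with $512\bar A\le K+1\le514\bar A$. Take the length unit $R$ and the slope unit $L/K$, so that $|T_k|\le1$. Let $\zeta=\sqrt{\bar A/N}\le1$, and note that

$$2\zeta N/K+3\le4/\zeta. \tag{3.14}$$

Let $\varepsilon$ be the sum of the errors on the linear functions $\pm\zeta x$ and the mean errors on the kinks $(K,1)$, $(1,K)$ and $(K,K)$. It suffices to prove $\varepsilon\ge c\zeta$ for an absolute $c>0$. We may assume that $\varepsilon\le\zeta/32$ and, by the observation after (3.3), that $N\ge2^{14}$.

On the linear functions, $u_k=\mp\zeta k$. With $d_k=(1-T_k(\zeta k))+(1+T_k(-\zeta k))$, we therefore have

$$\sum_kw_kd_k\le\frac1{32},\qquad\mathbb P(Z_k)\ge1-d_k. \tag{3.15}$$

Call an index $k$ *light* if $w_k\le\bar A/N$, and *heavy* otherwise.

*Case 1: the light indices have total weight at least $1/8$.* Applying (3.5) and (3.15) to these indices gives

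$$\sum_kw_kq_k\ge\frac18-\frac1{32}-\frac{\bar A}N\Big(\frac{8N}{K+1}+2\Big)\ge\frac1{16}.$$

By (3.6), (3.14) and Jensen's inequality,

$$\varepsilon\ge\sum_kw_k\mathbb E(X_k^+-X_k^-)\ge\frac\zeta{16}\sum_kw_kq_k^2\ge\frac\zeta{4096}.$$

*Case 2: the light indices have total weight less than $1/8$.* Heavy indices exist, so $\bar A=\sqrt N$, and there are at most $\sqrt N$ of them. Let $u_k(\theta)$ be the trajectory on the $(K,K)$-kink and $\bar x(\theta)$ the output. Let $\tilde u_k$ be the projection of $u_k$ onto $[-\zeta k,\zeta k]$, and write

$$\bar x=G+\chi,\qquad G(\theta)=\sum_{k\text{ heavy}}w_kT_k(\tilde u_k(\theta)).$$

By Lemma 3.1 and (3.14), each $\tilde u_k$ is nondecreasing and takes at most $4/\zeta$ values. Hence $G$ is a step function with at most $I=4\sqrt N/\zeta$ jumps. Each $T_k(u_k)-T_k(\tilde u_k)$ is nondecreasing in $\theta$, with oscillation at most $d_k$. Thus $\chi$ is nondecreasing, with oscillation at most $2/8+1/32\le1/2$.

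Take $\delta=1/(8I)$. On a set of $\theta\in[0,1-\delta]$ of measure at least $3/4$, the function $G$ is constant on $[\theta,\theta+\delta]$. For such $\theta$,

$$|\bar x(\theta+\delta)-\theta-\delta|+|\bar x(\theta)-\theta|\ge\delta-\big(\chi(\theta+\delta)-\chi(\theta)\big).$$

Integrating and using (3.2) gives $2\mathbb E|\bar x-\theta|\ge\delta/4$. Therefore $\varepsilon\ge K\delta/8=K\zeta/(256\sqrt N)\ge\zeta$. □

For bounded $A$, Theorem 3.2 covers polynomial weights of fixed degree and averages over a fixed fraction of the iterates. The next theorem shows that its dependence on $A$ is exact in dimension one.

**Theorem 3.3** *Let $n=1$, $h=0$ and $Q=[-R,R]$. For $16\le A\le\sqrt N$, the error of Algorithm 1 is at most $440LR/\sqrt{AN}$. Consequently, for every $1\le A\le N$, the infimum of $\mathcal E_N(w)$ over all schemes and all predetermined weights $w_k\le A/N$ is of order $LR/\sqrt{\bar AN}$. For $A=N$, this order is $LRN^{-3/4}$.*

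*Proof* We use the normalization of Sect. 2.2, which divides errors by $2LR$. For $\alpha>0$, let

$$\theta_\alpha^-=\sup\{x\in[0,1]:f'_-(x)\le-\alpha\},\qquad\theta_\alpha^+=\inf\{x\in[0,1]:f'_+(x)\ge\alpha\},$$

with $\sup\emptyset=0$ and $\inf\emptyset=1$. All subgradients are at most $-\alpha$ on $[0,\theta_\alpha^-)$ and at least $\alpha$ on $(\theta_\alpha^+,1]$. Since $|g|\le1$, induction gives two rules for $t$ consecutive steps that start from $u=v$:

- (D1) If $u\ge z$ implies $g\ge\alpha$ during these steps, then $u\le\max\{z+1,v-\alpha t\}$ at their end.
- (D2) If $u\le z$ implies $g\le-\alpha$ during these steps, then $u\ge\min\{z-1,v+\alpha t\}$ at their end.

We apply them with the two thresholds $\eta=10m/N$ and $\alpha=\max\{\eta,6/\tau\}$. Note that $\eta N_0\ge5m$.

*Coarse estimate.* Every $P_j$, and also $V$, is within $1/m$ of the projection of $u/(5m)$ onto $[0,1]$. If $\theta_\eta^+\le1-2/m$, then $u\ge5m\theta_\eta^++10$ implies $g\ge\eta$ at every step. By (D1), $u\le5m\theta_\eta^++11$ throughout. Likewise, if $\theta_\eta^-\ge2/m$, then (D2) gives $u\ge5m\theta_\eta^--11$ after the first $N_0$ steps. It follows that

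$$\theta_\eta^--\frac4m\le\bar y\le\theta_\eta^++\frac4m. \tag{3.16}$$

In the excluded cases the corresponding inequality is trivial.

*Fine estimate.* We claim that

$$\theta_\alpha^-\le\bar y\le\theta_\alpha^++\frac1{mJ}. \tag{3.17}$$

For the upper bound, assume $\theta_\alpha^+<1$ and let $i_j=\#\{i:t_{ij}\le\theta_\alpha^+\}$. During steps with $P_j$, the inequality $u\ge5i_j+1$ implies $g\ge\alpha$. We show that $u\le5i_j+2$ when $y_j$ is computed. For $j=0$, this follows from (D1) and the initial value $u=0$. If it holds for $j-1$, then round $j$ starts with $u\le5i_{j-1}+3\le5i_j+8$. Since $\alpha\tau\ge6$, (D1) gives the assertion for $j$. Thus $y_j\le i_j/m$. The numbers $t_{ij}$ run once through the multiples of $1/(mJ)$ in $[0,1)$, so $\sum_ji_j\le mJ\theta_\alpha^++1$. This proves the upper bound.

For the lower bound, assume $\theta_\alpha^->0$ and let $l_j=\#\{i:t_{ij}<\theta_\alpha^-\}$. During steps with $P_j$, the inequality $u\le5l_j-1$ implies $g\le-\alpha$. We have $\alpha N_0\ge5m$, $l_j\le l_{j-1}$ and $\alpha\tau\ge1$. The same induction, now with (D2), shows that $u\ge5l_j-2$ when $y_j$ is computed. Hence $y_j\ge l_j/m$, and $\sum_jl_j\ge mJ\theta_\alpha^-$ completes the proof of (3.17).

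*Error bound.* On $[0,1]$ we have

$$f'_+(x)\le\eta+\alpha\mathbf 1\{x\ge\theta_\eta^+\}+\mathbf 1\{x\ge\theta_\alpha^+\},$$

and a symmetric bound holds for $-f'_-$. Integrate between a minimizer and $\bar y$. By (3.16) and (3.17),

$$f(\bar y)-\min_{[0,1]}f\le\eta+\frac{4\alpha}m+\frac1{mJ}\le2\eta+\frac{24}{\tau m}+\frac1{mJ}\le\frac{25+192+1}{\sqrt{AN}}.$$

Here we used $4\le\sqrt{N/A}\le m\le\frac54\sqrt{N/A}$, $\tau\ge A/8$ and $A^2\le N$. This proves the first assertion.

For general $A$, run Algorithm 1 with $\bar A$ if $\bar A\ge16$, and use Lemma 2.1 otherwise. Theorem 3.2 gives the matching lower bound. □

## 4 Examples for IPSB

The estimate in [8, Theorem 3.2] has the form

$$F(\hat x_N)-F_R^*\le\lambda_{\max}P+O(1/\sqrt N), \tag{4.1}$$

where $\lambda_{\max}$ is the largest eigenvalue of $\Sigma$ and $P$ bounds $\frac12\|x_k-x_0\|^2$ along the run. The parameters there are $\beta_k=\gamma\tilde\beta_k$ with $\tilde\beta_{k+1}=\tilde\beta_k+1/\tilde\beta_k$. Hence $\beta_k\sim\gamma\sqrt{2k}$ and $\beta_{k+1}-\beta_k\to0$.

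Suppose that $Q=\mathbb R^n$ and that $h$ is quadratic with Hessian $\Sigma$ and minimizer $x_0$. The indefinite term in (2.1) then cancels $kh$ up to a constant, and IPSB becomes

$$x_k=x_0-s_k/\beta_k. \tag{4.2}$$

This is dual averaging applied to $f$ alone.

### 4.1 The error region

**Proposition 4.1** *Let $Q=\mathbb R$ and $h(x)=\lambda x^2/2$ with $\lambda>0$, and fix the parameters of IPSB.*

1. *The term $\lambda_{\max}P$ in (4.1) cannot be replaced by $c\lambda_{\max}P$ for any $c<1$.*
2. *For $f(x)=-Lx$, we have $F(\hat x_N)\sim\lambda L^2N/(9\gamma^2)$. Thus the error need not stay bounded.*

*Proof* Take $f(x)=a|x-1|$ with $0<a\le\beta_1$, and let $z_k=\beta_k(x_k-1)$. By (4.2),

$$z_1=a-\beta_1,\qquad z_{k+1}=z_k-g_k-(\beta_{k+1}-\beta_k),$$

where $|g_k|\le a$, and $g_k=a\operatorname{sgn}z_k$ if $z_k\ne0$. By induction, $z_k\le a$. Once $\beta_{k+1}-\beta_k<a$, negative values of $z_k$ increase, so $\{z_k\}$ is bounded and $x_k\to1$. Also $-s_k$ decreases only when $-s_k\ge\beta_k\ge a$, so $x_k\ge0$. Thus $P=\frac12(1+a/\beta_1)^2$ is admissible, while

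$$\lim_{N\to\infty}F(\hat x_N)-F_R^*\ge F(1)-F(0)=\frac\lambda2-a.$$

The ratio of this number to $\lambda P$ tends to one as $a\to0$, which proves part 1. For part 2, $x_k=Lk/\beta_k$, so $\hat x_N\sim\frac{L}{3\gamma}\sqrt{2N}$. □

Part 2 is consistent with (4.1), because $P$ then grows with $N$.

### 4.2 Elastic net regression

In [8, Sect. 4.2], IPSB is applied with $f(x)=\eta_1\|x\|_1$ and $h(x)=\|y-Xx\|^2+\eta_2\|x\|^2$, where $\eta_1,\eta_2>0$. It uses the full Hessian of $h$ and starts from the minimizer of $h$, so (4.2) applies. The vectors $z_k=\beta_kx_k$ satisfy

$$z_{k+1}=z_k-\eta_1\operatorname{sgn}z_k+(\beta_{k+1}-\beta_k)x_0.$$

The last term tends to zero, so each coordinate of $z_k$ is bounded. Hence $x_k\to0$ for all data $(X,y)$. The origin is optimal only if $2\|X^Ty\|_\infty\le\eta_1$. For all other data, the error converges to a positive limit.

## 5 Conclusions

For problem (1.1) on a ball with uniform averaging, PSB is optimal up to an absolute constant among all DRDA schemes with predetermined regularizers. Indefinite terms may simplify the subproblems, but they cannot improve the order of the worst-case error. That order depends on $\Sigma$ only through its least eigenvalue, and it contains a logarithm in the strongly convex case. On an interval with $h=0$, choosing the averaging weights as well improves the rate from $N^{-1/2}$ to exactly $N^{-3/4}$.

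Several questions remain open. We do not know the best rate with free weights when $n\ge2$. For general $Q$, when $\kappa=0$ or $N<\kappa^{-8}$, our lower bound needs two horizons. Finally, the comparison in Lemma 3.1 does not cover regularizers that adapt to past iterates, or unequal weights in the subgradient sum.
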